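# The Exact Data Scaling Law for Meta Learning with Lipschitz Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent theory describes data scaling laws through upper bounds whose exponent in the downstream sample size improves with the amount of pre-training. An upper bound does not show that the best possible exponent behaves in this way. We determine that exponent for a concrete model: an unknown Lipschitz representation from $d$ to $p$ dimensions, followed by $s$-smooth heads drawn from an unknown log-concave distribution. After pre-training on $D$ well-sampled domains, the minimax error from $n$ downstream samples is $n^{-\beta_D}$ up to logarithmic factors, with $\beta_D$ explicit. This holds for every fixed $D$ when $s\le1$, and for $D\ge p+2$ when $s>1$. The exponent approaches its ideal value at rate exactly $1/D$, and no finite number of domains attains it. For $s\le1$, we also find the minimax rate, up to a factor $n^{o(1)}$, for every number of samples per domain. The lower bounds apply to all algorithms.

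## 1 Introduction

Pre-training reduces the number of labels that a new task needs, and experiments indicate that the benefit keeps growing with the scale of pre-training (Henighan et al., 2020; Mikami et al., 2023).

Most theory bounds the downstream error by a source term plus a target term whose exponent is fixed (Maurer et al., 2016; Tripuraneni et al., 2020; Du et al., 2021). Fukuchi et al. (2026a) proposed that a *data scaling law* should appear in the exponent itself. Fukuchi et al. (2026b) then gave an end-to-end algorithm, complexity minimization, with downstream error at most of order

$$(n/\ln n)^{-\beta^*+O(\ln^{-\gamma}m)}.\tag{1}$$

Here $\beta^*$ is the exponent under the best representation, and each of $D\gtrsim\ln^{1+\nu\gamma}m$ source domains supplies $m$ samples. The constants $\gamma\le1$ and $\nu>0$ come from their assumptions.

This leaves open whether the *optimal* exponent depends on the amount of pre-training, and how quickly it can improve. Moreover, Eq. (1) requires a feature class of small entropy, and the authors leave the construction of concrete classes open. For such classes, the ideal exponent can be reached without source data (Remark 2). A lower bound of the same form therefore needs a richer class.

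**Our contribution.** We answer these questions for the class of all 1-Lipschitz representations.

- We find the minimax exponent as a function of the number of domains (Theorem 1). For $s\le1$ and $D\ge p/s$, it is
$$\beta_D=\frac{2\alpha_D}{2\alpha_D+1},\qquad \alpha_D=\frac sp-\frac{1-p/d}{D}.$$
For $s>1$ and $D\ge p+2$, the denominator $D$ becomes $D-p+p/s$.
- We construct one input distribution and one task distribution on which no algorithm beats these exponents, even with unlimited data from each source domain. It follows that order $\ln n/\ln\ln n$ domains are necessary and sufficient for the ideal rate up to logarithms (Corollary 2).
- For $s\le1$, we determine the law for every $m$ (Theorem 3). The error stays at the target-only rate until $m\approx n$, then falls as an explicit power of $m$, and stops at $n^{-\beta_D}$.
- The upper bounds are attained by a frozen feature extractor and a least-squares head. They need no diversity assumption and no lower bound on approximation errors.

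Appendices A and B contain the proofs.

## 2 Problem Formulation

**Notation.** We write $|\cdot|$ for the maximum norm and $a_+=\max(a,0)$. The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $(d,p,s)$ unless stated otherwise. The symbol $\lessapprox$ also hides a fixed power of $\ln n$.

**Meta-representation learning problem.** Fix integers $d>p\ge1$ and a smoothness $s>0$. Let $\Phi$ be the set of 1-Lipschitz maps $[0,1]^d\to[0,1]^p$. Let $\mathcal H$ be the unit Hölder ball of order $s$ on $[0,1]^p$. That is, with $\ell=\lceil s\rceil-1$, all partial derivatives of order $0,\dots,\ell$ are bounded by one, and those of order $\ell$ are $(s-\ell)$-Hölder with constant one.

An instance consists of a distribution $\mu$ on $[0,1]^d$, a representation $\phi\in\Phi$, and a log-concave distribution $\Pi$ on $\mathcal H$. Log-concavity means that every finite vector $(f(u_1),\dots,f(u_k))$ has a log-concave law, possibly degenerate. All three are unknown.

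Heads $f_0,\dots,f_D$ are drawn independently from $\Pi$. Domain $k$ generates

$$X\sim\mu,\qquad Y=g_k(X)+N(0,1),\qquad g_k=f_k\circ\phi.$$

Inputs, noise variables and heads are mutually independent. The learner receives $m$ samples from each source domain $k=1,\dots,D$. By $m=\infty$ we mean that it is given $g_1,\dots,g_D$ on the support of $\mu$.

**Remark 1 (The task distribution).** Examples of $\Pi$ include wavelet series with independent uniform coefficients and Gaussian processes conditioned to lie in $\mathcal H$. We impose no condition on the covariance of $\Pi$.

**Downstream regression problem.** The learner also receives $n$ samples from domain $0$. The minimax excess error is

$$R(m,D,n)=\inf_{\hat g}\ \sup_{\mu,\phi,\Pi}\ \mathbb E\|\hat g-g_0\|_{L^2(\mu)}^2.$$

The expectation is over heads and samples. The infimum is over all estimators using all the data, so it covers fine-tuning and joint training.

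**Remark 2 (Why the feature class must be large).** Assumption 2 of Fukuchi et al. (2026b) gives a cover of their feature class at scale $J\ln n/n$ with log-cardinality $O((n/\ln n)^b\ln n)$, where $b<1-\beta^*$. Compose it with a $1/n$-cover of the heads of complexity $J$, and run least squares on the target sample alone. The usual oracle inequality bounds the error by a multiple of $A_J+J\ln n/n+(n/\ln n)^{b-1}$, where $A_J$ is the approximation error under any representation in the class. Optimizing over $J$ gives the ideal exponent. Our class $\Phi$ does not satisfy that assumption, so our results complement Eq. (1) rather than contradict it.

## 3 Source Predictions as Features

Let $F=(f_1,\dots,f_D)$. With enough source data, the learner knows $F(\phi(x))$. This helps to the extent that $F(u)\approx F(v)$ forces $f_0(u)\approx f_0(v)$. We measure the remaining ambiguity by

$$\begin{aligned}
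\rho(u,v)&=\big(\mathbb E_{f\sim\Pi}|f(u)-f(v)|^2\big)^{1/2},\\
\omega(u,r,\eta)&=\sup\{\rho(u,v):v\in[0,1]^p,\ |v-u|\le\eta,\ |F(v)-F(u)|\le r\}.
\end{aligned}$$

Here $r$ is the resolution at which source predictions are used, and $\eta$ is the accuracy with which the raw input locates $u=\phi(x)$. Put

$$\underline s=\min(s,1),\qquad Q=\frac ps,\qquad q=\frac p{\underline s},\qquad \theta=\frac{(D-q)_+}{(D-q)_++Q}.$$

The following heuristic explains $\theta$. A neighborhood of radius $\eta$ contains about $\eta^pt^{-Q}$ cubes of side $t^{1/s}$. An $s$-smooth function can shift its values on these cubes independently by $t$. The map $F$ sends each cube to a $q$-dimensional sheet in $\mathbb R^D$, which passes within $r$ of a given point with probability about $(r/t)^{D-q}$. Different sheets are therefore confused when $\eta^pt^{-Q}(r/t)^{D-q}\ge1$, that is, when

$$t\le r^\theta\eta^{s(1-\theta)}.\tag{2}$$

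A head of complexity $J$ affords $r=J^{-s/p}$ and $\eta=J^{-1/d}$. We prove that the resulting error is both attainable and unavoidable.

## 4 Minimax Scaling Laws

**Downstream rate.** Following Eq. (2), define

$$\alpha_D=\theta\,\frac sp+(1-\theta)\,\frac sd,\qquad \beta_D=\frac{2\alpha_D}{2\alpha_D+1}.$$

In particular, $\beta_0=2s/(2s+d)$.

**Ideal downstream rate.** If $\phi$ is known, the problem is $s$-smooth regression in $p$ variables, with exponent $\beta^*=2s/(2s+p)$. The sequence $\beta_D$ increases strictly for $D\ge q$, and

$$\beta^*-\beta_D\sim\frac{2(1-p/d)}{(1+2s/p)^2}\cdot\frac1D\qquad(D\to\infty).$$

**Main results.**

**Theorem 1 (Scaling in the number of domains).** *There are $c,C,n_0>0$ such that the following hold for $n\ge n_0$ and $1\le D\le c\ln n/\ln\ln n$.*

*(a) For every $m\le\infty$,*
$$R(m,D,n)\ge n^{-\beta_D}\ln^{-C}n.$$
*This remains true when the supremum is over $\phi$ alone, for one known pair $(\mu,\Pi)$ that depends only on $(d,p,s)$.*

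*(b) Suppose that $s\le1$ or $D\ge p+2$. If $m\ge n^{s(2\underline s+d)/(p\underline s)}$, then*
$$R(m,D,n)\le n^{-\beta_D}\ln^Cn.$$

For example, take $s=1$, $p=2$ and $d=10$. The exponents for $D=2,4,8,16$ are $1/6,\ 3/8,\ 4/9,\ 9/19$, while $\beta^*=1/2$.

**Corollary 2.** *Let $m$ be as in Theorem 1(b), and let $D$ depend on $n$. Then $R(m,D,n)\le n^{-\beta^*}(\ln n)^{O(1)}$ if and only if $D=\Omega(\ln n/\ln\ln n)$.*

This follows from Theorem 1 because $n^{\beta^*-\beta_D}=\exp(\Theta(\ln n/D))$ and extra domains can be discarded.

**Theorem 3 (Scaling in the source sample size).** *Let $s\le1$ and fix $D\ge1$. As $n\to\infty$, uniformly in $m$,*

$$R(m,D,n)=n^{o(1)}\max\left\{n^{-\beta_D},\ n^{-\beta_0}\Big(\frac n{\max(m,n)}\Big)^{a_D}\right\},\qquad a_D=\frac{\theta\beta_0}{1+2(1-\theta)s/d}.$$

Thus, if $m=n^\kappa$, the downstream exponent is $\min\{\beta_0+a_D(\kappa-1)_+,\ \beta_D\}$. More domains raise both its slope and its ceiling. When $D\le p/s$, pre-training does not improve the exponent at all.

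### 4.1 Meta-learner

Partition $[0,1]^d$ into cubes of side $\Delta=1/\lceil m^{1/(2\underline s+d)}\rceil$. Let $\hat g_k(x)$ be the average label from domain $k$ in the cube containing $x$, or zero if there is no such label. The frozen feature extractor is

$$\hat\phi(x)=(x,\hat G(x)),\qquad \hat G=(\hat g_1,\dots,\hat g_D).$$

### 4.2 Downstream Algorithm

Take a $J^{-1/d}$-net of $\Phi$ and a $J^{-s/p}$-net of $\mathcal H$ in the uniform norm. A head is specified by net points $\tilde\phi,\tilde f_0,\dots,\tilde f_D$. Writing $\tilde F=(\tilde f_1,\dots,\tilde f_D)$, the head maps $(x,y)$ to $\tilde f_0(v)$, where

$$v\in\operatorname*{arg\,min}\big\{|\tilde F(v)-y|:v\in[0,1]^p,\ |v-\tilde\phi(x)|\le J^{-1/d}\big\}.\tag{3}$$

Ties are broken lexicographically. Let $\mathcal F_J$ be this finite class of heads. The downstream learner runs least squares over $\mathcal F_J\circ\hat\phi$, with $J$ chosen as in Appendix A.

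## 5 Related Work

**Scaling laws for transfer.** Our question comes from Fukuchi et al. (2026a, 2026b), who prove upper bounds. Expressed through the number of domains, the exponent gap guaranteed by Eq. (1) is at best of order $D^{-\gamma/(1+\nu\gamma)}$, under assumptions different from ours. Wu et al. (2026) and Shabanzadeh et al. (2026) obtain minimax scaling laws for linear regression with several datasets. Mikami et al. (2023) fit a power law with a floor to transfer experiments, which is the shape in Theorem 3.

**Meta-representation learning.** For randomly drawn tasks, Maurer et al. (2016) prove bounds with an additive $D^{-1/2}$ term. Task diversity removes this term (Tripuraneni et al., 2020; Du et al., 2021), but may require exponentially many tasks when heads are nonlinear (Xu & Tewari, 2021). Cai et al. (2026) give sharp rates for estimating a shared subspace. Single-task rates for compositions are studied by Juditsky et al. (2009) and Schmidt-Hieber (2020). We know of no earlier determination of the minimax exponent as a function of the number of source tasks in this model.

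**Random embeddings.** Our upper bound builds on the covering argument for Hölder inverses of random projections (Hunt & Kaloshin, 1999; Wu & Verdú, 2010). The closest result is by Barański et al. (2023). They show that a random $D$-dimensional projection of a set of box dimension $Q$ has an almost-everywhere inverse that is pointwise Hölder of every order below $1-Q/D$, and that this threshold is sharp. For $s\le1$, our $\theta$ is their exponent, and Lemma 6 is a localized moment version of their bound.

For $s>1$, box dimension alone gives $1-p/D$, which is smaller than $\theta$. We obtain the improvement by local polynomial approximation, in the spirit of Yomdin (1987).

An irregular inverse does not by itself give a statistical lower bound, because the learner also sees the raw inputs and target labels. Appendix A supplies that step. Its finite-$m$ part uses moment matching, as in Lepski et al. (1999).

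## 6 Conclusion

For Lipschitz representations with random smooth heads, the optimal downstream exponent improves with the amount of pre-training. The number of domains sets a ceiling at distance $\Theta(1/D)$ from the ideal exponent, and the number of samples per domain determines whether the ceiling is reached.

**Limitations.** For $s>1$, we do not determine the rate when $D\le p+1$ or when $m$ is below the threshold of Theorem 1(b). The results are worst-case statements, and the hardest representation depends on the sample sizes. The hard input distributions have disconnected support, and the rate for uniform inputs on the whole cube remains open. The algorithm uses $(d,p,s)$ and is not computationally efficient.

## A Analyses

**Known results.** We use four standard facts.

- **(K1)** For $0<\epsilon\le1$, the classes $\mathcal H$ and $\Phi$ contain uniform $\epsilon$-nets of log-cardinality $\lesssim\epsilon^{-p/s}$ and $\lesssim\epsilon^{-d}$, respectively (Kolmogorov & Tikhomirov, 1959).
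- **(K2)** Suppose that the regression function $g$ and the members of a finite class $\mathcal G$ are bounded by one, and the noise is standard normal. Least squares over $\mathcal G$ has expected excess error $\lesssim\min_{\tilde g\in\mathcal G}\|\tilde g-g\|_{L^2(\mu)}^2+(1+\ln|\mathcal G|)/n$ (Schmidt-Hieber, 2020, Lemma 4).
- **(K3)** A log-concave real random variable $\xi$ with $\mathbb E\xi^2=1$ satisfies $\mathbb P(|\xi|\le x)\le Cx$ and $\mathbb P(|\xi|>x)\le2e^{-cx}$, with absolute constants. Log-concavity is preserved by linear maps and weak limits (Borell, 1974; Carbery & Wright, 2001).
- **(K4)** Any $M\ge p$ polynomials on $\mathbb R^p$ of degree at most $\ell$, where $\ell\ge1$, realize at most $(8e\ell M/p)^p$ sign vectors in $\{-,0,+\}^M$ (Warren, 1968; Goldberg & Jerrum, 1995).

**Upper and lower bounds.** The theorems follow from two propositions. Put

$$\delta_m=m^{-\underline s/(2\underline s+d)},\qquad \Lambda=(\ln n)^{3/\underline s}.$$

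**Proposition 4.** *Let $1\le D\le\ln n$ and $1\le J\le n$. If $s\le1$ or $D\ge p+2$, the algorithm of Section 4 has expected excess error*

$$\lessapprox J^{-2\alpha_D}+\delta_m^2+\delta_m^{2\theta}J^{-2(1-\theta)s/d}+J/n.$$

**Proposition 5.** *Let $n\to\infty$, with $1\le D\le\ln n/\ln\ln n$. Let $w\le h\le\eta\le1/8$ be powers of two, depending on $n$, such that $\ln(1/w)=O(\ln n)$ and*

$$w\ln n\le h\le w^\theta\eta^{1-\theta}/\Lambda,\qquad n\eta^dh^{2s}\to0.\tag{4}$$

*Suppose also that one of the following holds:*

*(I) $w^p\eta^{-d}\to0$, with $m\le\infty$ arbitrary;*

*(II) $s\le1$, the numbers $D$ and $\varepsilon>0$ are fixed, and $w^{2s}(1+mw^d)=O(n^{-\varepsilon})$.*

*Then $R(m,D,n)\gtrsim h^{2s}$ for large $n$. In case (II), the constant may also depend on $D$, $\varepsilon$ and the bound on $\ln(1/w)/\ln n$.*

In the next two proofs, all scales are rounded down to powers of two.

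*Proof of Theorem 1.* For (b), take $J=\lceil n^{1-\beta_D}\rceil$. The condition on $m$ gives $\delta_m\le J^{-s/p}$, so every term in Proposition 4 is $\lesssim n^{-\beta_D}$.

For (a), take

$$\eta\asymp n^{-(1-\beta_D)/d},\qquad w\asymp\eta^{d/p}/\ln n,\qquad h\asymp w^\theta\eta^{1-\theta}/\Lambda.$$

Then (I) holds, and $h^{2s}\asymp n^{-\beta_D}(\ln n)^{-2s\theta}\Lambda^{-2s}$. In particular, $n\eta^dh^{2s}\to0$.

Since $1-\theta\ge\min(1,Q)/D$ and $d>p$, there is $c'>0$ such that

$$h/w\asymp(\eta/w)^{1-\theta}/\Lambda\gtrsim n^{c'/D}/\Lambda.$$

This exceeds $\ln n$ for large $n$ if the constant $c$ in the theorem is small enough. All these estimates are uniform in $D$, so Proposition 5 gives the bound. Appendix A.4 reduces the instances to a single pair $(\mu,\Pi)$. ∎

*Proof of Theorem 3.* First let $m\ge n$. Put $R_1=n^{-\beta_D}$ and $R_2=n^{-\beta_0}(n/m)^{a_D}$. We have $\delta_m^2=m^{-\beta_0}\le R_2$, and substitution gives

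$$(nR_1)^{-2\alpha_D}=R_1,\qquad m^{-\theta\beta_0}(nR_2)^{-2(1-\theta)s/d}=R_2.\tag{5}$$

Proposition 4 with $J=\lceil n\max(R_1,R_2)\rceil$ proves the upper bound.

For the lower bound, Theorem 1(a) lets us assume $R_2>R_1$. This forces $\theta>0$ and $m\le n^{O(1)}$. Fix $\varepsilon\in(0,\beta_0)$ and take

$$\eta\asymp(nR_2)^{-1/d},\qquad w\asymp(mn^\varepsilon)^{-1/(2s+d)},\qquad h\asymp w^\theta\eta^{1-\theta}/\Lambda.$$

Condition (II) holds. From $R_1<R_2\le n^{-\beta_0}$ we get $\eta\to0$ and $\eta/w\gtrsim n^{\varepsilon/(2s+d)}$. Hence $h\ge w\ln n$ for large $n$. By Eq. (5),

$$h^{2s}\asymp\Lambda^{-2s}n^{-\varepsilon\theta\beta_0}R_2,\qquad n\eta^dh^{2s}\asymp h^{2s}/R_2\to0.$$

Proposition 5 applies, and $\varepsilon$ is arbitrary.

For $m<n$, the lower bound follows from the case $m=n$ by monotonicity. The upper bound $O(n^{-\beta_0})$ is attained by applying the averaging estimator of Section 4.1 to the target sample; see Eq. (6) below. ∎

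### A.1 Analysis of the Algorithm

The following lemma makes Eq. (2) rigorous.

**Lemma 6.** *Suppose that $s\le1$ or $D\ge p+2$. For $u\in[0,1]^p$, $0<r\le1$ and $0<\eta\le2$,*

$$\mathbb E\,\omega(u,r,\eta)^2\lesssim\ln^C(eD/r)\,\big(r^2+r^{2\theta}\eta^{2s(1-\theta)}\big).$$

For $r>1$, we will use the trivial bound $\omega\le2\le2r$.

*Proof of Proposition 4.* Each $g_k$ satisfies $|g_k(x)-g_k(x')|\le p|x-x'|^{\underline s}$. Let $e_k(x)$ be the absolute value of the average noise from domain $k$ in the cube containing $x$. Set $e_k(x)=1$ if that cube has no sample from domain $k$.

If the cube has mass $\pi>0$ and receives $N$ samples, then $\mathbb Ee_k(x)^2\le\mathbb E[2/(N+1)]\le2/(m\pi)$. Therefore $\delta(x)=p\Delta^{\underline s}+\max_ke_k(x)$ satisfies

$$|\hat G(x)-F(\phi(x))|\le\delta(x),\qquad \int\mathbb E\,\delta(x)^2\,d\mu(x)\lesssim D\delta_m^2.\tag{6}$$

The function $\delta$ depends only on source inputs and noise, so it is independent of all the heads.

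Put $\epsilon=J^{-s/p}$ and $\eta=J^{-1/d}$. Consider the member of $\mathcal F_J$ formed from the net points nearest to $\phi,f_0,\dots,f_D$. Fix $x$, let $u=\phi(x)$, and let $v$ solve Eq. (3) with $y=\hat G(x)$. The point $u$ is feasible, so $|\tilde F(v)-y|\le\epsilon+\delta(x)$. It follows that

$$|v-u|\le2\eta,\qquad |F(v)-F(u)|\le2\epsilon+2\delta(x).$$

The point $v$ does not depend on $f_0$. Averaging over $f_0$ alone gives

$$\mathbb E_{f_0}|\tilde f_0(v)-f_0(u)|^2\le2\epsilon^2+2\,\omega\big(u,\,2\epsilon+2\delta(x),\,2\eta\big)^2.$$

Apply Lemma 6 conditionally on $\delta(x)$. Then integrate over $\delta(x)$ and $x$, using Jensen's inequality and Eq. (6). The expected approximation error is

$$\lessapprox(\epsilon+\delta_m)^2+(\epsilon+\delta_m)^{2\theta}\eta^{2s(1-\theta)}.$$

Here $\epsilon^2\le\epsilon^{2\theta}\eta^{2s(1-\theta)}=J^{-2\alpha_D}$. Finally, $\ln|\mathcal F_J|\lesssim DJ$ by (K1). Applying (K2), conditionally on the source data and $f_0$, completes the proof. ∎

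### A.2 The Hard Instances

We define $\mu$, $\Pi$ and a random representation $\phi$ that is independent of the heads. The average error over $\phi$ bounds the minimax error from below.

**Geometry.** The *core* of a cube is the concentric closed cube with half its side length. For a cube $I$, let $u_I$ be the image of $u$ under the translation and dilation taking $I$ to the unit cube.

Tile $[0,1]^d$ by *cells* of side $4\eta$. To the cell with lower corner $4\eta j$, where $j\in\mathbb Z^d$, assign the *region* $\eta(j_1,\dots,j_p)+[0,\eta]^p$. Tile each region by *sheets* of side $h$, and each sheet by *pixels* of side $w$. For large $n$ we have $h/w\ge4$, so the core of a sheet is a union of pixels.

Independently for each cell $j$, draw $U_j$ uniformly from the points of its region that lie both in a sheet core and in a pixel core.

**Coarse part of a head.** All coefficients denoted by $a,b,\xi,\zeta$ in this subsection are independent and uniform on $[-1,1]$. Define

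$$W(v)=\begin{cases}\displaystyle\sum_{i=1}^pa_iv_i,&s\ge1,\\[2mm]\displaystyle\sum_{i=1}^p\sum_{l\ge0}2^{-ls}\big(a_{il}\cos(2^lv_i)+b_{il}\sin(2^lv_i)\big),&s<1.\end{cases}$$

On $[0,1]^p$, its Hölder norm of order $s$ is bounded by a constant, and

$$\mathbb E|W(v)-W(v')|^2\gtrsim|v-v'|^{2\underline s}.\tag{7}$$

This is immediate for $s\ge1$. For $s<1$, the left side equals $\frac43\sum_{i,l}2^{-2ls}\sin^2(2^{l-1}(v_i-v_i'))$. It suffices to keep a term with $|v_i-v_i'|=|v-v'|$ and $2^l|v-v'|\in[1,2)$.

Fix a smooth function $\chi$, supported in $(0,1)^p$ and equal to one on the core. Put $t=c_0h^s$ and $r=c_0w^s$ for a small constant $c_0\le1$. The coarse part is

$$B(u)=t\sum_{\text{sheets }I}\chi(u_I)\big(\xi_I+W(u_I)\big).$$

**Instance I.** Let $\mu$ be uniform on the cell cores, and let $\phi=U_j$ on the core of cell $j$. Let $\Pi$ be the law of

$$f(u)=B(u)+r\sum_{\text{pixels }I}\zeta_I\chi(u_I).$$

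Write $\bar U_j=U_j$.

**Instance II.** Fix an integer $M$ such that $w^{-d}n^{-\varepsilon M}\to0$. Let $K$ be the dimension of the space of polynomials in $D$ variables of degree below $2M$. Choose distinct points $z_1,\dots,z_K$ in the core of $[0,1]^p$. Choose smooth functions $\chi_l$ supported in $(0,1)^p$ with $\chi_l(z_{l'})=\mathbf 1\{l=l'\}$.

Let $\sigma$ be the coordinatewise piecewise linear map that fixes multiples of $w$ and sends each pixel core to its center. It is 2-Lipschitz. Let $\Pi$ be the law of

$$f(u)=B(\sigma(u))+r\sum_{\text{pixels }I}\ \sum_{l=1}^K\zeta_l\chi_l(u_I).$$

Tile each cell core by *subcells* of side $2w$. Let $\mu$ be uniform on their cores, so that each subcell has mass $(4w)^d$.

For each cell $j$, independently draw $\lambda_j$ uniformly from the probability simplex in $\mathbb R^K$. Given $\lambda_j$, draw an index $l\sim\lambda_j$ independently for each of its subcells. On the core of that subcell, let $\phi$ be the point with relative position $z_l$ in the pixel containing $U_j$. Write $\bar U_j=\sigma(U_j)$.

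**Admissibility.** Each head is a sum of two families of disjointly supported bumps, scaled at order $s$. In Instance II, composing with $\sigma$ costs only a constant because $s\le1$. Thus $f\in\mathcal H$ if $c_0$ is small, depending also on $K$ in Instance II. Each head is a uniformly convergent linear series in independent uniform variables, so $\Pi$ is log-concave.

If $|j-j'|=i\ge1$, the cores of cells $j$ and $j'$ are at least $4\eta(i-\frac12)$ apart. Points in their regions are at most $\eta(i+1)$ apart, which is no larger. Distinct subcell cores within a cell are at least $w$ apart and are mapped into one pixel. Hence $\phi$ is 1-Lipschitz on the support of $\mu$. Extending each coordinate by McShane's formula and clipping to $[0,1]$ gives a member of $\Phi$.

### A.3 Analysis of the Hard Instances

Fix a cell and drop its index from $U_j,\bar U_j,\lambda_j$. Let $B_k$ be the coarse part of $f_k$, and let $\mathbf B=(B_1,\dots,B_D)$. Put $\tau=1/\ln n$. Let $\Gamma$ be $\mathbf B(\bar U)$ rounded down to the grid $\tau r\mathbb Z^D$.

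Both of the following lemmas assume the conditions of Proposition 5. The first says that the data reveal essentially nothing about $U$ beyond $\Gamma$. The second says that $\Gamma$ does not identify the sheet.

**Lemma 7.** *There is a random element $\mathcal S$, independent of $U$ and determining $B_0,\dots,B_D$, with the following property. The law of $(\mathcal S,U,\mathrm{data})$ is within total variation $o(1)$ of a law that has the same marginal for $(\mathcal S,U)$, and under which the data and $U$ are conditionally independent given $(\mathcal S,\Gamma)$.*

**Lemma 8.** *Let $U'$ be a conditionally independent copy of $U$ given $(\mathbf B,\Gamma)$. Then $U$ and $U'$ lie in the same sheet with probability $o(1)$.*

*Proof of Proposition 5.* Fix an estimator $\hat g$ and a point $x$ in the support of $\mu$. Apply the lemmas to the cell containing $x$, and work first under the modified law of Lemma 7.

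Draw $U'$ afresh from the conditional law of $U$ given $(\mathcal S,\Gamma)$. Since $U$ is independent of $\mathcal S$, this conditional law depends only on $(\mathbf B,\Gamma)$. Thus Lemma 8 applies, and $(U,U')$ is independent of the coefficients of $B_0$.

Moreover, $U$ and $U'$ are conditionally i.i.d. given $(\mathcal S,\Gamma,\hat g(x))$. Jensen's inequality and the triangle inequality give

$$\mathbb P\big(|\hat g(x)-B_0(\bar U)|\le t/8\big)^2\le\mathbb P\big(|B_0(\bar U)-B_0(\bar U')|\le t/4\big).$$

When the two sheets differ, $(B_0(\bar U)-B_0(\bar U'))/t$ is a uniform variable on $[-1,1]$ plus an independent term. The right side is therefore at most $1/4+o(1)$.

In both instances, $|g_0(x)-B_0(\bar U)|\le r$. By Eq. (4), $r\le t/16$ for large $n$. Returning to the true law, we obtain

$$\mathbb P\big(|\hat g(x)-g_0(x)|>t/16\big)\ge\tfrac12-o(1),$$

uniformly in $x$. Integrating against $\mu$ gives $R\gtrsim t^2\asymp h^{2s}$. ∎

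### A.4 One Example for All Sample Sizes

We now prove the last claim of Theorem 1(a). In Instance I, the pair $(\mu,\Pi)$ depends only on $(w,h,\eta)$. Enumerate these pairs as $(\mu_i,\Pi_i)$ in order of decreasing $w$. The pair used at sample size $n$ has index $i\lesssim\ln^3n$.

Let $I_i$ be the middle third of $[1/(i+1),1/i]$, and let $l_i$ be its length. Define $\mu$ by placing a rescaled copy of $\mu_i$ on $I_i^d$ with mass $3l_i$. Define a random head by placing independent draws from $\Pi_i$ on the cubes $I_i^p$, rescaled and multiplied by $l_i^s/2$. The supports are disjoint, so this head belongs to $\mathcal H$. Its law $\Pi$ is log-concave.

Given a representation for instance $i$, rescale it to a map $I_i^d\to I_i^p$. Send all the other input cubes to a corner of $I_i^p$, where every head vanishes. Those cubes are at distance at least $l_i$ from $I_i^d$, so the map is 1-Lipschitz and extends to a member of $\Phi$.

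Data for this problem can be simulated from data for instance $i$ by subsampling, rescaling, and adding Gaussian noise. Its minimax error is therefore at least $\frac34l_i^{1+2s}$ times that of instance $i$. This costs only a power of $\ln n$. ∎

## B Proofs of Analyses

### B.1 Proof for the Upper Bound

*Proof of Lemma 6.* Put $L=\ln(eD/r)$ and $t_*=r^\theta\eta^{s(1-\theta)}$. For $t\in\{r,2r,4r,\dots\}$ with $t<2$, define the deterministic set

$$S_t=\{v\in[0,1]^p:|v-u|\le\eta,\ t<\rho(u,v)\le2t\}.$$

Let $E_t$ be the event that some $v\in S_t$ has $|F(v)-F(u)|\le r$. Then $\mathbb E\omega^2\le r^2+4\sum_tt^2\,\mathbb P(E_t)$, and the sum has $O(L)$ terms. It suffices to prove

$$t^2\,\mathbb P(E_t)\lesssim L^C(r^2+t_*^2).\tag{8}$$

For each fixed $v\in S_t$, (K3) and the independence of the heads give

$$\mathbb P(|F(v)-F(u)|\le y)\le(Cy/t)^D.\tag{9}$$

**Case $s\le1$.** If $D\le Q$, then $\theta=0$, and the lemma follows from $\omega\le\eta^s$. Otherwise $D\ge2$ and $t_*^D=r^{D-Q}\eta^p$.

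If $S_t$ is nonempty, then $r\le\eta^s$. Partition $S_t$ into $O(\eta^pr^{-Q})$ sets of diameter at most $r^{1/s}$. On each set, $F$ varies by at most $r$. Applying Eq. (9) at one point of each set gives

$$\mathbb P(E_t)\le\min\{1,(Ct_*/t)^D\}\le(Ct_*/t)^2.$$

This proves Eq. (8).

**Case $s>1$.** Tile $[0,1]^p$ by cubes of side $h=1/\lceil t^{-1/s}\rceil\asymp t^{1/s}$. At most $C(1+\eta^pt^{-Q})$ of them meet $S_t$.

Fix such a cube $I$, and let $P_f$ be the Taylor polynomial of $f$ of degree $\ell$ at its center. On $I$,

$$|f-P_f|\lesssim t,\qquad |\nabla(f-P_f)|\lesssim t/h.\tag{10}$$

The coefficients of the polynomial $P_f(\cdot)-f(u)$ span a subspace of $L^2(\Pi)$ of dimension at most $\binom{p+\ell}{p}$. Choose an orthonormal basis $(e_i)$ of this subspace. Almost surely, for all $v$,

$$P_f(v)-f(u)=\sum_i\pi_i(v)\,e_i(f),$$

where the $\pi_i$ are deterministic polynomials of degree at most $\ell$. Orthonormality and Eq. (10) give $\sum_i\pi_i(v)^2\lesssim t^2$ on $S_t\cap I$.

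Partition $S_t\cap I$ according to the integers $\lfloor\pi_i(v)/r\rfloor$ and $\lfloor v_jt/(hr)\rfloor$, for all $i$ and $j$. On this set, these integers are determined by the signs of $O(t/r)$ polynomials of degree at most $\ell$. By (K4), there are $O((t/r)^p)$ nonempty classes.

Derivatives of order at most $\ell$ are bounded pointwise limits of finite differences. Each $e_i$ is thus an $L^2(\Pi)$ limit of linear combinations of evaluations, and so is log-concave. There are $O(r^{-Q})$ cubes in total. By (K3) and a union bound, with probability at least $1-r^2$ we have $|e_i(f_k)|\le CL$ for every cube, every $i$, and $k=1,\dots,D$.

On this event, the polynomial part of each source head varies by at most $CLr$ within a class. The remainder varies by at most $Cr$, by Eq. (10). Applying Eq. (9) at one fixed point of each class gives

$$\begin{aligned}
\mathbb P(E_t)&\le r^2+C(1+\eta^pt^{-Q})(t/r)^p(CLr/t)^D\\
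&\le r^2+(CL)^D\big[(r/t)^{D-p}+(t_*/t)^{D-p+Q}\big].
\end{aligned}$$

Both exponents in the brackets are at least $D-p\ge2$. For every real $j\ge D-p$,

$$\min\{1,(CL)^Dx^j\}\le(CL)^{2D/j}x^2\le(CL)^{p+2}x^2.$$

Together with $\mathbb P(E_t)\le1$, this proves Eq. (8). ∎

### B.2 Proofs for the Lower Bound

*Proof of Lemma 7.* Include in $\mathcal S$ the coarse coefficients of all heads, all sampled inputs, and all variables defining $\phi$ in the other cells. In Instance I, also include every head's coefficients $\zeta_I$ for the pixels used by the other cells. In Instance II, include every head's coefficients $\zeta_l$.

Then $\mathcal S$ is independent of $U$. It determines all regression functions on the support of $\mu$ outside the fixed cell. It remains to treat the observations inside that cell.

**Target labels.** The expected number of target samples in the cell is $n(4\eta)^d$. Given all latent variables and inputs, their labels are independent Gaussians with means $O(t)$. Replacing them by independent standard normals costs $O(t\sqrt{n\eta^d})$ in total variation. This is $o(1)$ by Eq. (4).

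**Source data in Instance I.** A region is shared by $(4\eta)^{p-d}$ cells and has $2^{-p}(\eta/w)^p$ pixels in sheet cores. The probability that another cell uses the pixel of $U$ is therefore $O(w^p\eta^{-d})=o(1)$.

Outside this event, the source regression vector in the cell is $\mathbf B(U)+r\boldsymbol\zeta$, where $\boldsymbol\zeta$ is uniform on $[-1,1]^D$ given $(\mathcal S,U)$. Replace it by $\Gamma+r\boldsymbol\zeta'$, with a fresh uniform vector $\boldsymbol\zeta'$. Since $|\mathbf B(U)-\Gamma|\le\tau r$, this costs at most $D\tau/2=o(1)$. The data now depend on $U$ only through $\Gamma$, even when $m=\infty$.

**Source data in Instance II.** Let $\boldsymbol\zeta_l\in[-1,1]^D$ collect the coefficients $\zeta_l$ of the source heads. Put $a=(\mathbf B(\bar U)-\Gamma)/r$, so that $|a|\le\tau$. Given $(\mathcal S,U,\lambda)$, the source mean vectors in the subcells are independent copies of

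$$\Gamma+r(\boldsymbol\zeta_l+a),\qquad l\sim\lambda.$$

In the modified law, they are independent copies of $\Gamma+r\boldsymbol\zeta_l$ with $l\sim\lambda'$, where $\lambda'$ is a fresh uniform point of the simplex. We compare the two laws by coupling $\lambda$ and $\lambda'$ so that their low moments agree.

Almost surely, interpolation at $\boldsymbol\zeta_1,\dots,\boldsymbol\zeta_K$ by polynomials of degree below $2M$ is uniquely solvable, since its determinant is a nonzero polynomial in these points. Let $P_1,\dots,P_K$ be the Lagrange basis, and define

$$(T_a\lambda)_l=\sum_{l'}\lambda_{l'}P_l(\boldsymbol\zeta_{l'}+a).$$

For every polynomial $P$ of degree below $2M$,

$$\sum_l(T_a\lambda)_lP(\boldsymbol\zeta_l)=\sum_l\lambda_lP(\boldsymbol\zeta_l+a).\tag{11}$$

Taking $P=1$ shows that the linear map $T_a$ preserves the affine hull of the simplex. It tends to the identity as $a\to0$. Hence the total variation distance between the laws of $T_a\lambda$ and $\lambda'$ tends to zero, uniformly over $|a|\le\tau$.

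The law of $(\boldsymbol\zeta_l)$ does not depend on $n$, so bounded convergence gives the same conclusion on average. We can therefore couple the weights, conditionally on $(\mathcal S,U)$, so that $\lambda'=T_a\lambda$ with probability $1-o(1)$.

Consider a subcell with $N$ source samples in total. Let $\Psi(y)$ be the Gaussian density of their labels when the source mean vector is $\Gamma+ry$. For $|y|\le2$, the shift of the labels from $y=0$ has squared Euclidean norm at most $4r^2N$. By the Hermite formula for Gaussian derivatives, the $2M$-th derivative of $z\mapsto\Psi(zy)$ has $L^1$ norm at most $\sqrt{(2M)!}\,(4r^2N)^M$.

Expand $\Psi$ at zero to degree $2M-1$. When $\lambda'=T_a\lambda$, Eq. (11) shows that the Taylor polynomial has the same average under the two mixing laws. The label distributions in this subcell thus differ by $O((r^2N)^M)$ in total variation.

The subcells are conditionally independent, and there are at most $w^{-d}$ of them. Each count $N$ is binomial with mean $Dm(4w)^d$, so $\mathbb EN^M=O((1+mw^d)^M)$. The total expected cost is

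$$O\Big(w^{-d}\big[w^{2s}(1+mw^d)\big]^M\Big)=O(w^{-d}n^{-\varepsilon M})=o(1).\qquad∎$$

*Proof of Lemma 8.* Condition on $\mathbf B$. Let $P(I,z)$ be the probability that $U$ lies in sheet $I$ and $\Gamma=z$. Since $|\mathbf B|\lesssim t$, the variable $\Gamma$ takes at most $Z=(Ct/(\tau r))^D$ values. The conditional probability that $U$ and $U'$ share a sheet is

$$\sum_z\frac{\sum_IP(I,z)^2}{\sum_IP(I,z)}\le\sum_z\max_IP(I,z)\le\Big(Z\sum_{I,z}P(I,z)^2\Big)^{1/2},\tag{12}$$

where the sums run over values $z$ of positive probability.

The last sum is the probability that two independent draws from the original law of $U$ have both the same sheet and the same value of $\Gamma$. They share a sheet with probability $(h/\eta)^p$. Their relative positions $V,V'$ within their sheets are independent of this event, independent of each other, and have densities at most $4^p$.

On a common sheet, the coefficients $\xi_I$ cancel. Also, $|\mathbf B(\bar U)-\mathbf B(U)|\lesssim r$ in both instances. Equality of the rounded vectors therefore implies $|W_k(V)-W_k(V')|\le Cr/t$ for $k=1,\dots,D$, where $W_k$ is the copy of $W$ in $f_k$. By (K3) and Eq. (7), this event has probability at most

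$$C^D\int_0^1\min\Big\{1,\frac{r/t}{x^{\underline s}}\Big\}^Dx^{p-1}\,dx\le C^D(r/t)^{\min(D,q)}\ln n.$$

For the last bound, split the integral at $x=(r/t)^{1/\underline s}$ and use $\ln(t/r)=O(\ln n)$.

Average Eq. (12) over $\mathbf B$ and apply Jensen's inequality. The square of the probability in the lemma is at most

$$(C/\tau)^D\Big(\frac h\eta\Big)^p\Big(\frac hw\Big)^{s(D-q)_+}\ln n=(C/\tau)^D\Big(\frac{h}{w^\theta\eta^{1-\theta}}\Big)^{p+s(D-q)_+}\ln n.$$

Finally, $p+s(D-q)_+\ge\underline sD$. By Eq. (4) and the definitions of $\Lambda$ and $\tau$, the expression is at most $(C/\ln^2n)^D\ln n$, which tends to zero. ∎
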